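# Negative Weights Are Essential for Every Classifier: The Monotonicity Barrier and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-nearest neighbour ($k$-NN) classifier with non-negative weights has excess risk of order $n^{-4/(4+d)}$, even when the label probability is very smooth. Negative weights, such as those produced by extrapolating to an imaginary $0$-NN, give faster rates. We prove that this phenomenon is not specific to weighted averages. Call a classifier *monotone* if changing a training label from $0$ to $1$ never changes a prediction from $1$ to $0$. No monotone classifier, however nonlinear, improves on $n^{-4/(4+d)}$. This holds for almost every quadratic perturbation of any smooth label probability, and hence within a model with only $d+2$ parameters. We then determine, up to constant factors, the minimax rate under a budget of negative influence and under a budget of label-dependent tuning. A multiscale $k$-NN is optimal for every budget of the first kind. Finally, we characterize the classes on which local monotone classifiers can be faster: their members solve a common degenerate elliptic equation on the decision boundary.

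## 1 Introduction

Many methods for supervised classification treat a training label as evidence for that label, and never as evidence against it. Nearest neighbours, non-negative kernels, histograms and label propagation on graphs all work in this way. We call such methods *monotone*. This paper determines what monotonicity costs in terms of the convergence rate of the excess risk.

For weighted $k$-NN, the answer is known. Samworth (2012) shows that the best non-negative weights give the rate $n^{-4/(4+d)}$ in dimension $d$. He also shows that real-valued weights give $n^{-2\beta/(2\beta+d)}$ when the class densities have an even number $\beta$ of derivatives. Okuno and Shimodaira (2020) obtain such weights in a simple way. Their multiscale $k$-NN (MS-$k$-NN) extrapolates several unweighted $k$-NN estimators to $k=0$. The premise of their work is that negative weights are essential for the optimal rate.

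**Current issue:** The evidence for this premise is the bias expansion of one linear formula. It says nothing about weights fitted to the design, sequential choices of $k$, nonlinear graph methods, or monotone rules yet to be invented. The usual minimax arguments do not help, since they only give the smaller bound $n^{-2\beta/(2\beta+d)}$. It is also unknown how much negativity a given rate requires.

**Contribution of this paper:** We answer these questions for arbitrary classifiers; see Table 1.

1. **The barrier is universal** (Theorem 1). Monotone classifiers cannot improve on $n^{-4/(4+d)}$, even in parametric models where the rate $n^{-1}$ is attainable. They also need exponentially many samples in $d$ for logistic regression (Proposition 1).
2. **Negative influence has an exact price** (Theorem 2). We find the minimax rate when, on average, at most $\Lambda$ labels move a prediction in the wrong direction. MS-$k$-NN with separated scales attains it for every $\Lambda$.
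3. **Tuning has an exact price** (Theorem 3). We find the minimax rate when the labels are used to select one of $2^H$ local monotone classifiers. Selection among polynomially many candidates gains only a logarithmic factor.
4. **The exceptions solve elliptic equations** (Theorem 4). Local monotone classifiers can be uniformly faster on a class if and only if the class satisfies one degenerate elliptic equation.

**Table 1: Minimax convergence rates** (smoothness $\beta>2$, margin exponent $\alpha=1$).

| Classifiers | Rate |
|---|---|
| **All monotone classifiers** | $n^{-4/(4+d)}$ |
| **Negative influence at most $\Lambda\le n^{\beta/(2\beta+d)}$** | $\{n(1+\Lambda)^{d(\beta-2)/(2\beta)}\}^{-4/(4+d)}$ |
| **Local monotone, with $H$ bits of tuning**† | $\{nH^{d(\beta-2)/(2d-2)}\}^{-4/(4+d)}$ |
| All classifiers | $n^{-2\beta/(2\beta+d)}$ |

† For $d\ge2$, in the range stated in Theorem 3.

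Remaining related works, and the origins of the tools we use, are described in Supplement A.

## 2 Preliminaries

### 2.1 Problem setting

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$. The feature $X$ has density $\mu$, and $\eta(x)=\mathbb E(Y\mid X=x)$ is the label probability. The sample consists of $n$ independent copies, written $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$.

A *classifier* is any measurable map $\hat g(x)=\hat g(x;\mathbf X,\mathbf Y,U)\in\{0,1\}$, where $U$ is an independent random seed. The Bayes classifier is $g_*=\mathbb 1(\eta\ge1/2)$. The error probability and the regret at a query $x$, and the excess risk, are

$$
p_\eta(x)=\mathbb P_\eta\{\hat g(x)\ne g_*(x)\},\qquad e_\eta(\hat g,x)=|2\eta(x)-1|\,p_\eta(x),\qquad \mathcal E_\eta(\hat g)=\int e_\eta(\hat g,x)\mu(x)\,dx .
$$

Dependence on $\mu$ is suppressed. In Theorem 1, $\mathcal X$ is a domain in $\mathbb R^d$. In Section 4 it is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which separates our question from that of boundary bias.

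### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x;r)$ for the closed ball, $\operatorname{vol}$ for Lebesgue measure, and $t_\pm=\max(\pm t,0)$. On the torus, $y-x$ is the shortest displacement from $x$ to $y$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of a statement.

The sample is ordered by distance to the query as $(X_{(i)},Y_{(i)})$, with ties broken by index. The unweighted $k$-NN estimator is $\hat\eta_k(x)=k^{-1}\sum_{i\le k}Y_{(i)}$. The vector $\mathbf Y^{i\to y}$ is $\mathbf Y$ with its $i$-th entry set to $y$. For $\theta=(a,b,c)\in\mathbb R\times\mathbb R^d\times\mathbb R$, let

$$q_\theta(x)=a+b^\top x+c|x|^2 .$$

### 2.3 Conditions

The *strong density assumption* is $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $\mathcal X$. The Hölder norm $\|f\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order less than $\beta$, and of the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of order $\lceil\beta\rceil-1$.

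**Definition 1 (Distribution class).** $\mathcal P=\mathcal P(\beta,L)$ is the set of pairs $(\eta,\mu)$ on $\mathbb T^d$ with $\|\eta\|_{C^\beta}\le L$, $\|\mu\|_{C^\beta}\le L$ and $\mu\ge1/L$ that satisfy the margin condition

$$
\mathbb P(|\eta(X)-1/2|\le t)\le Lt\qquad(t>0). \tag{1}
$$

Condition (1) is the case $\alpha=1$. It holds for some $L$ whenever $\nabla\eta\ne0$ on the decision boundary $\{\eta=1/2\}$.

**Definition 2 (Monotone and local classifiers).** A classifier is *monotone* if $\hat g(x;\mathbf X,\mathbf Y,U)$ is non-decreasing in each $Y_i$. It is *$K$-local* if $\hat g(x)$ depends on $\mathbf Y$ only through $Y_{(1)},\dots,Y_{(K)}$. Neither property restricts the dependence on $x$, $\mathbf X$ or $U$.

**Definition 3 (Negative influence).** The negative influence of $\hat g$ at $x$ is

$$
N_\eta(\hat g,x)=\sum_{i=1}^n\mathbb P_\eta\big\{\hat g(x;\mathbf X,\mathbf Y^{i\to0},U)=1,\ \hat g(x;\mathbf X,\mathbf Y^{i\to1},U)=0\big\}.
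$$

Thus $N_\eta$ is the expected number of labels whose increase would lower the prediction. It vanishes for monotone classifiers, and it is defined whether or not the classifier has weights.

## 3 Monotone classifiers and convergence rates

We give examples in Section 3.1, prove our basic inequality in Section 3.2, and state the barrier in Section 3.3.

### 3.1 Examples and existing rates

The following classifiers are monotone.

- The rule $\mathbb 1(\sum_iw_iY_i\ge1/2)$ with arbitrary weights $w_i(x,\mathbf X,U)\ge0$. This covers bagged neighbours, design-dependent choices of $k$, and forests whose splits ignore the labels.
- The adaptive rule of Balsubramani et al. (2019), with a fixed output when it abstains. It increases $k$ until $\hat\eta_k$ leaves a band around $1/2$. Raising a label can only advance an upward exit or delay a downward one.
- Graph methods that minimize $\sum_i(Y_i-f_i)^2+\sum_{i,j}w_{ij}(\mathbf X)|f_i-f_j|^p$, with $w_{ij}\ge0$ and $p\ge1$, and threshold a non-negative average of the $f_i$. The minimizer increases with $\mathbf Y$ by submodularity (Topkis, 1978).
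- Majority votes of monotone classifiers.

Samworth (2012, Theorem 2) treats deterministic non-negative weights on the ranks, subject to regularity conditions. His lower bound of order $n^{-4/(4+d)}$ applies unless

$$
\Delta\eta+2\nabla\eta^\top\nabla\log\mu=0\quad\text{on }\{\eta=1/2\}. \tag{2}
$$

Up to a constant factor, the left-hand side is also the leading bias coefficient in Theorem 1 of Okuno and Shimodaira (2020). A general monotone classifier has no such expansion, so we need a different argument.

### 3.2 A one-sided comparison inequality

**Lemma 1.** *Let $u,v:\mathcal X\to[\tau,1-\tau]$, with $\tau>0$, be label probabilities paired with the same $\mu$. Fix a query $x$ and a classifier $\hat g$, and put $D=\mathbb P_u\{\hat g(x)=1\}-\mathbb P_v\{\hat g(x)=1\}$. Then*

$$
D\le\sqrt{n/\tau}\,\|u-v\|_{L^2(\mu)}. \tag{3}
$$

*If $N_\eta(\hat g,x)\le\Lambda$ for every $\eta$ on the segment from $v$ to $u$, then also*

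$$
D\le\sqrt{n/\tau}\,\|(u-v)_+\|_{L^2(\mu)}+\Lambda\|(v-u)_+\|_\infty. \tag{4}
$$

*Proof.* Put $\phi=u-v$ and $\eta_s=v+s\phi$, and let $D_i=\hat g(x;\mathbf X,\mathbf Y^{i\to1},U)-\hat g(x;\mathbf X,\mathbf Y^{i\to0},U)$. Given $(\mathbf X,U)$, the probability that $\hat g(x)=1$ is multilinear in the numbers $\eta_s(X_i)$. This gives the Margulis–Russo formula

$$
\frac{d}{ds}\mathbb P_{\eta_s}\{\hat g(x)=1\}=\sum_i\mathbb E_{\eta_s}[\phi(X_i)D_i].
$$

Let $\xi_i=\{Y_i-\eta_s(X_i)\}/[\eta_s(X_i)\{1-\eta_s(X_i)\}]$. Given $(\mathbf X,U)$, these variables are independent and centred, with variance at most $2/\tau$. Moreover, $D_i$ and $\hat g(x)\xi_i$ have the same conditional mean. Hence, for any bounded $f$,

$$
\sum_i\mathbb E_{\eta_s}[f(X_i)D_i]=\mathbb E_{\eta_s}\Big[\big(\hat g(x)-\tfrac12\big)\sum_if(X_i)\xi_i\Big]\le\sqrt{n/\tau}\,\|f\|_{L^2(\mu)}.
$$

Taking $f=\phi$ and integrating over $s\in[0,1]$ proves (3). For (4), take $f=\phi_+$ and bound the remaining part by

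$$
-\sum_i\mathbb E_{\eta_s}[\phi_-(X_i)D_i]\le\|\phi_-\|_\infty\sum_i\mathbb P_{\eta_s}(D_i=-1)\le\Lambda\|\phi_-\|_\infty.\qquad\square
$$

**Corollary 1.** *In the setting of (4), suppose that $\mu\le\mu_{\max}$ and $u(x)>1/2>v(x)$. Suppose also that, for some $\delta,\kappa>0$,*

$$u(y)-v(y)\le(3\delta-\kappa|y-x|^2)_+\quad\text{for all }y.$$

*Then, with $C_0=C_0(d,\tau,\mu_{\max})$,*

$$
p_u(x)+p_v(x)\ge1-C_0\{n\delta^2(\delta/\kappa)^{d/2}\}^{1/2}-\Lambda\|(v-u)_+\|_\infty. \tag{5}
$$

*Proof.* The left-hand side is $1-D$. The function $(u-v)_+$ is at most $3\delta$ and vanishes outside $B(x;\sqrt{3\delta/\kappa})$. $\square$

The sample may well distinguish $u$ from $v$ with near certainty. However, almost all of that evidence lies where $v>u$, and a monotone classifier can only use it in the wrong direction.

### 3.3 Convergence rate for monotone classifiers

**Theorem 1 (Monotonicity barrier).** *Let $\mathcal X\subset\mathbb R^d$ be bounded, open and connected. Let $\mu$ satisfy the strong density assumption, and let $\eta_0\in C^2(\mathcal X)$. Put $\eta_\theta=\eta_0+q_\theta$ and*

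$$\Theta=\{\theta\in\mathbb R^{d+2}:0<\inf\eta_\theta<1/2<\sup\eta_\theta<1\}.$$

*Fix $\Lambda\in[0,\infty)$. Let $\mathcal G_n$ be the set of classifiers with $N_{\eta_\theta}(\hat g,x)\le\Lambda$ for all $\theta\in\Theta$ and all $x$; it contains every monotone classifier. Then, for every $G\subset\Theta$ of positive Lebesgue measure,*

$$
\liminf_{n\to\infty}\ n^{4/(4+d)}\inf_{\hat g\in\mathcal G_n}\int_G\mathcal E_{\eta_\theta}(\hat g)\,d\theta>0. \tag{6}
$$

*Consequently, every sequence $\hat g_n\in\mathcal G_n$ satisfies*

$$
\limsup_{n\to\infty}\ n^{4/(4+d)}\,\mathcal E_{\eta_\theta}(\hat g_n)>0\quad\text{for almost every }\theta\in\Theta. \tag{7}
$$

*Sketch of Proof:* The model is closed under adding $\kappa|\cdot-x|^2-3\delta$. This pairs a parameter for which $x$ lies just on the positive side of the decision boundary with one for which it lies just on the negative side. When $\delta$ is a small multiple of $n^{-2/(4+d)}$, (5) forces a constant error probability under one of them. See Supplement B for the full proof. $\square$

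The classifier may know both $\eta_0$ and $\mu$. Bound (7) is non-uniform: the distribution does not change with $n$. A null set must be excluded, because a classifier that ignores the data can be Bayes-optimal for a particular $\theta$.

For $\eta_0\equiv1/2$, least squares estimates $\theta$ with error of order $n^{-1/2}$. Its plug-in classifier has excess risk $O(n^{-1})$ for almost every $\theta$. In this model, the curse of dimensionality is therefore caused by monotonicity alone. The same mechanism operates at constant accuracy.

**Proposition 1 (High dimensions).** *Let $X$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Let $\eta(x)=\sigma(a+b^\top x)$, where $\sigma:\mathbb R\to[0,1]$ is non-decreasing and $\sigma(-1/4)<1/2<\sigma(1/4)$. If $n\le\frac12e^{d/8}$, the excess risk of every monotone classifier, averaged over $(a,b)\sim N(0,I_{d+1})$, is at least a positive constant depending only on $\sigma$.*

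This covers logistic regression and noiseless halfspaces. For both, empirical risk minimization reaches any fixed accuracy with $O(d)$ samples.

## 4 Going beyond the barrier

We now quantify three ways around Theorem 1: allowing negative influence, tuning with the labels, and restricting $\eta$. Throughout, $\mathcal X=\mathbb T^d$. In Sections 4.1 and 4.2, we assume $\beta>2$ and $L\ge L_0(\beta,d)$, where $L_0$ is a sufficiently large constant.

### 4.1 The price in negative influence

**Underlying idea:** A $k$-NN estimator with radius $h$ has bias of order $h^2$. We can cancel it using neighbours at a larger radius $R$. This needs negative weights of total mass only $h^2/R^2$, and it leaves a bias of order $h^2R^{\beta-2}$. Balancing this against the noise $(nh^d)^{-1/2}$ gives the accuracy

$$
\delta_n(R):=\big(R^{d(\beta-2)/2}/n\big)^{2/(4+d)},\qquad R_n\le R\le1,\qquad R_n:=n^{-1/(2\beta+d)}.
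$$

With $\delta=\delta_n(R)$ and $h=(\delta R^{2-\beta})^{1/2}$, direct calculation gives

$$
nh^d=\delta^{-2},\qquad h^2R^{\beta-2}=\delta,\qquad R_n^\beta\le\delta\le R^\beta,\qquad h\le R_n. \tag{8}
$$

**MS-$k$-NN with separated scales:** Let $V=\lceil\beta/2\rceil-1$, and set

$$k_0=\lceil2^{-V-2}nh^d\rceil,\qquad k_v=2^v\lceil2^{-V-2}nR^d\rceil\quad(1\le v\le V).$$

Interpolate the estimators $\hat\eta_{k_v}(x)$ by a polynomial in $t_v=(k_v/n)^{2/d}$, and evaluate it at zero:

$$
\hat\eta^{[R]}(x)=\sum_{v=0}^Vz_v\hat\eta_{k_v}(x),\qquad z_v=\prod_{v'\ne v}\frac{t_{v'}}{t_{v'}-t_v}. \tag{9}
$$

This is the extrapolation of Okuno and Shimodaira (2020), with the proxy $k^{2/d}$ for the squared radius from their Section 4.4. Their scales are all of the same order, whereas here $k_0$ may be much smaller than the others.

**Theorem 2 (Rate under a budget of negative influence).** *Let $\mathcal G_n(\Lambda)$ be the set of classifiers with $N_\eta(\hat g,x)\le\Lambda$ for all $(\eta,\mu)\in\mathcal P$ and all $x$. For all large $n$, uniformly in $\Lambda\ge0$,*

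$$
\inf_{\hat g\in\mathcal G_n(\Lambda)}\ \sup_{(\eta,\mu)\in\mathcal P}\mathcal E_\eta(\hat g)\asymp\max\Big\{\big[n(1+\Lambda)^{\frac{d(\beta-2)}{2\beta}}\big]^{-\frac4{4+d}},\ n^{-\frac{2\beta}{2\beta+d}}\Big\}.
$$

*For $\Lambda<1$, unweighted $k$-NN attains this rate. For $\Lambda\ge1$, it is attained by (9) with $R=\max\{(1+\Lambda)^{-1/\beta},R_n\}$ and a randomized threshold.*

*Sketch of Proof:* For the lower bound, we confine the quadratic perturbations to cells of side $R$ along the decision boundary. Their amplitude is then of order $R^\beta$, so the last term of (5) is small when $\Lambda\le R^{-\beta}$. See Supplement C. $\square$

The unrestricted rate thus requires $\Lambda\gtrsim n^{\beta/(2\beta+d)}$. This is the order of the *total* influence of a majority vote over $k\asymp n^{2\beta/(2\beta+d)}$ neighbours at the decision boundary.

### 4.2 The price in tuning

Cross-validation can destroy monotonicity, so it requires a separate result. Let $\mathcal T_n(H,K)$ be the set of classifiers of the form $\hat g_S$. Here $(\hat g_s)$ is a list of at most $2^H$ monotone $K$-local classifiers, fixed in advance. The index $S=S(\mathbf X,\mathbf Y,U)$ is arbitrary, except that it does not depend on the query.

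**Theorem 3 (Rate under a budget of tuning).** *Let $d\ge2$. There is $c_*=c_*(\beta,d)>0$ such that the following holds for every $0<\nu<(d-1)/(2\beta+d)$. For all large $n$, uniformly in $1\le H\le n^\nu$, and with $K=\lfloor c_*nH^{-d/(d-1)}\rfloor$,*

$$
\inf_{\hat g\in\mathcal T_n(H,K)}\ \sup_{(\eta,\mu)\in\mathcal P}\mathcal E_\eta(\hat g)\asymp\big[nH^{\frac{d(\beta-2)}{2(d-1)}}\big]^{-\frac4{4+d}}.
$$

*Sketch of Proof:* With many more than $H$ cells, the index $S$ is almost independent of a typical cell, and the monotone lower bound applies there. Conversely, $H$ bits suffice to describe the $k$-NN bias along the decision boundary at resolution $R\asymp H^{-1/(d-1)}$. See Supplement D. $\square$

For example, suppose that $k\le n^{1-\varepsilon}$ and non-negative weights are selected in any way from polynomially many candidates. The worst-case rate then improves on $n^{-4/(4+d)}$ by at most a power of $\log n$.

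Locality cannot be dropped. Given any classifier $\hat g$, let $\hat g_s$ equal $0$, $\hat g$ or $1$ according as $\sum_iY_i$ is below, equal to or above $s$. These $n+1$ classifiers are monotone, and $\hat g=\hat g_S$ for $S=\sum_iY_i$.

### 4.3 The exceptional classes

Equation (2) describes the functions on which $k$-NN has no leading bias. We now find all classes on which some local monotone classifier is uniformly faster.

**Definition 4 (Elliptic operator).** A continuous function $F(x,p,A)$ of a point $x$, a vector $p$ and a symmetric matrix $A$ is a *normalized degenerate elliptic operator* if

- $F(x,p,A)\le F(x,p,A')$ whenever $A'-A$ is positive semidefinite, and
- $F(x,p,A+tI)=F(x,p,A)+t$ for all $t\in\mathbb R$.

Let $\delta_n=n^{-2/(4+d)}$. For a class $\mathcal F$, put $\mathcal F_n=\{\eta+t:\eta\in\mathcal F,\ |t|\le\delta_n\}$. As in the theory of regular estimators, these small shifts prevent a classifier from succeeding by memorizing a decision boundary.

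**Theorem 4 (Characterization of the exceptions).** *Let $\mu$ satisfy the strong density assumption. Let $\mathcal F$ be a compact subset of $C^2(\mathbb T^d)$ whose members take values in $[1/4,3/4]$. The following are equivalent.*

*(a) There are monotone $K_n$-local classifiers $\hat g_n$, with $K_n=o(n)$, such that $\sup_{\eta\in\mathcal F_n}\sup_xe_\eta(\hat g_n,x)=o(\delta_n)$.*

*(b) There are no $u,v\in\mathcal F$ and $x$ such that $u(x)=v(x)=1/2$, $\nabla u(x)=\nabla v(x)$, and $\nabla^2v(x)-\nabla^2u(x)$ is positive definite.*

*(c) There is a normalized degenerate elliptic operator $F$ such that every $\eta\in\mathcal F$ satisfies*

$$F(x,\nabla\eta(x),\nabla^2\eta(x))=0\quad\text{on }\{\eta=1/2\}.$$

*When these hold, $\hat g_n$ can be chosen so that $\mathcal E_\eta(\hat g_n)=o(n^{-4/(4+d)})$, uniformly over those $\eta\in\mathcal F_n$ that satisfy (1) with a given $L$.*

*Sketch of Proof:* Corollary 1 gives (a)⇒(b), and an extension argument gives (b)⇒(c). For (c)⇒(a), we take a max–min of label averages over thin boxes near the query. See Supplement E. $\square$

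For smooth $\mu$, equation (2) is the linear case $F=(\operatorname{tr}A+2p^\top\nabla\log\mu)/d$. Fully nonlinear operators, such as the largest eigenvalue $\lambda_{\max}(A)$, occur as well.

## 5 Conclusion and future works

The rate $n^{-4/(4+d)}$ is a consequence of monotonicity itself. A classifier that is faster on a non-null set of parameters must let some labels count against their own class. We determined how much of this each minimax rate requires, and showed that extrapolation to the imaginary $0$-NN uses the least possible amount up to a constant.

Theorems 2 and 3 concern the margin exponent $\alpha=1$, and their upper bounds use the value of $\beta$. Other margin exponents, adaptation to $\beta$, and a version of Theorem 4 without locality remain open.

## References

- Alvarez, L., Guichard, F., Lions, P.-L. and Morel, J.-M. (1993). Axioms and fundamental equations of image processing. *Arch. Rational Mech. Anal.* 123.
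- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. *NeurIPS*.
- Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4.
- Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.
- Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.* 48.
- Cao, R., Okuno, A., Nakagawa, K. and Shimodaira, H. (2021). Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.
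- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.* 47.
- Harten, A., Hyman, J. M. and Lax, P. D. (1976). On finite-difference approximations and entropy conditions for shocks. *Comm. Pure Appl. Math.* 29.
- Kohn, R. V. and Serfaty, S. (2010). A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. *Comm. Pure Appl. Math.* 63.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
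- Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*. arXiv:2002.03054.
- Pestov, V. (2021). A universally consistent learning rule with a universally monotone error. arXiv:2108.09733.
- Russo, L. (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56.
- Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40.
- Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

---

# Supplementary Material

## A Related works

The closest works are Samworth (2012) and Okuno and Shimodaira (2020). Cannings et al. (2020) study local choices of $k$, and Cao et al. (2021) extrapolate the raw labels. Audibert and Tsybakov (2007) develop the unrestricted minimax theory. Chakraborty et al. (2026) study minimax rates under stability constraints, which restrict the size of an observation's effect rather than its sign. Our use of "monotone" differs from monotonicity in the features, and from monotonicity of the risk in $n$ (Pestov, 2021).

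In deterministic approximation, positivity is known to limit the order of accuracy (Korovkin, 1960; Godunov, 1959; Harten et al., 1976). The link between monotone operations and elliptic equations is also classical (Barles and Souganidis, 1991; Alvarez et al., 1993). Theorems 1 and 4 are statistical counterparts of these facts, and they assume no regularity of the classifier. The max–min rule in Supplement E is inspired by Perron's method and by games such as those of Kohn and Serfaty (2010).

For the derivative formula in Lemma 1, see Russo (1981). Statement (7) is modelled on the theorem that superefficiency occurs only on null sets (Le Cam, 1953). The example after Theorem 3 uses the slice functions of Berkowitz (1982). The dictionary in Supplement D adapts the coding of Kolmogorov and Tikhomirov (1959).

## B Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

**Step 1: a regular density point.** Fix $c$, and suppose that $\eta_\theta(x)=1/2$ and $\nabla\eta_\theta(x)=0$. Then

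$$b=-\nabla\eta_0(x)-2cx,\qquad a=1/2-\eta_0(x)-b^\top x-c|x|^2.$$

Such pairs $(a,b)$ lie in a $C^1$ image of $\mathcal X$ in $\mathbb R^{d+1}$, which is a null set. Hence $1/2$ is a regular value of $\eta_\theta$ for almost every $\theta$. Choose such a parameter $\theta_*\in G$ that is also a Lebesgue density point of $G$. Write $\Theta_\rho$ for the ball of radius $\rho$ about $\theta_*$.

By connectedness, $\eta_{\theta_*}(x_*)=1/2$ for some $x_*$. Take a small closed cylinder $Z\subset\mathcal X$ about $x_*$, with axis along $\nabla\eta_{\theta_*}(x_*)$. If $Z$ is thin enough and $\rho_0$ is small enough, then $\Theta_{\rho_0}\subset\Theta$, and the following hold uniformly in $\theta\in\Theta_{\rho_0}$:

- $\eta_\theta$ takes values in $[\tau,1-\tau]$ for some $\tau>0$;
- its axial derivative on $Z$ lies between two positive constants;
- $\eta_\theta-1/2$ is bounded away from zero on the two ends of $Z$, with opposite signs.

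Integrating along the axis gives constants $c_1,C_1>0$ such that

$$
c_1\delta\le\operatorname{vol}\{x\in Z:\pm(\eta_\theta(x)-1/2)\in[\delta,2\delta]\}\le C_1\delta \tag{10}
$$

for either sign, all small $\delta$, and all $\theta\in\Theta_{\rho_0}$. Since $\theta_*$ is a density point, we can fix $\rho\le\rho_0/2$ with

$$
2C_1\operatorname{vol}(\Theta_{2\rho}\setminus G)\le\tfrac12c_1\operatorname{vol}(\Theta_\rho). \tag{11}
$$

**Step 2: pairing.** Let $\delta=\varepsilon n^{-2/(4+d)}$. Define the translation $T_x$ of $\mathbb R^{d+2}$ by

$$q_{T_x\theta}(y)=q_\theta(y)+\kappa|y-x|^2-3\delta.$$

Fix $\kappa>0$ so small that $\Lambda\kappa\operatorname{diam}(\mathcal X)^2\le1/4$, and that $T_x\Theta_\rho\subset\Theta_{2\rho}$ for all $x\in Z$ once $\delta$ is small. Then fix $\varepsilon>0$ with $C_0\varepsilon^{1+d/4}\kappa^{-d/4}\le1/4$. Set

$$\Omega=\{(x,\theta)\in Z\times\Theta_\rho:\eta_\theta(x)-1/2\in[\delta,2\delta]\}.$$

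On $\Omega$ we have $\eta_{T_x\theta}(x)-1/2\in[-2\delta,-\delta]$. Corollary 1 therefore gives, for every $\hat g\in\mathcal G_n$,

$$
p_{\eta_\theta}(x)+p_{\eta_{T_x\theta}}(x)\ge1/2\qquad((x,\theta)\in\Omega). \tag{12}
$$

**Step 3: integration.** The map $T(x,\theta)=(x,T_x\theta)$ preserves volume. Let $\Omega_0$ be the part of $\Omega$ on which both $\theta$ and $T_x\theta$ belong to $G$. Applying (10) to $\Omega$ and to $T\Omega$, and then (11), we obtain

$$
\operatorname{vol}(\Omega_0)\ge c_1\delta\operatorname{vol}(\Theta_\rho)-2C_1\delta\operatorname{vol}(\Theta_{2\rho}\setminus G)\ge\tfrac12c_1\delta\operatorname{vol}(\Theta_\rho).
$$

The sets $\Omega_0$ and $T\Omega_0$ are disjoint subsets of $Z\times G$, and $|2\eta_\theta(x)-1|\ge2\delta$ on both. By (12),

$$\int_G\mathcal E_{\eta_\theta}(\hat g)\,d\theta\ge\mu_{\min}\,\delta\operatorname{vol}(\Omega_0)\gtrsim\delta^2 .$$

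This proves (6). If (7) failed, Egorov's theorem would give a bounded set $G$ of positive measure on which $n^{4/(4+d)}\mathcal E_{\eta_\theta}(\hat g_n)\to0$ uniformly. This contradicts (6). $\square$

### B.2 Proof of Proposition 1

Fix the query $x$, and pair $(a,b)$ with $(a+1,b-2x)$. The argument of $\sigma$ at $y$ increases by $1-2x^\top y$. This is non-negative outside the cap $\{y:x^\top y>1/2\}$, which has probability at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2).

Generate the two samples with the same features and seed. Generate their labels by comparing the same uniform variables with the two label probabilities. With probability at least $1/2$, no feature lies in the cap, and then the second prediction is at least the first.

If $a+b^\top x\in[1/4,3/4]$, the Bayes labels at $x$ are $1$ and $0$, respectively. So the two error probabilities sum to at least $1/2$. Each error costs at least $2\min\{\sigma(1/4)-1/2,\ 1/2-\sigma(-1/4)\}$.

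Finally, $(a,s)=(a,b^\top x)$ is standard normal in $\mathbb R^2$. It is independent of the component of $b$ orthogonal to $x$, which the pairing leaves unchanged. The set $\{|a|\le1,\ a+s\in[1/4,3/4]\}$ has area $1$ and is disjoint from its translate by $(1,-2)$. The normal density is bounded below on both sets by an absolute constant. Integrating over the parameters and then over $x$ proves the claim. $\square$

## C Proof of Theorem 2

### C.1 A prior for the lower bound

Let $R=1/m$, where $m\ge8$ is an integer, and assume $R\ge R_n/9$. We use the formula for $\delta_n(R)$ in this range too; it gives $\delta_n(R)\lesssim R^\beta$.

Take $\mu\equiv1$. Fix a smooth $1$-periodic function $\zeta$ with only simple zeros, such that $|\zeta|\le1/8$ and $\zeta(t)=t$ for $|t|\le1/16$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0;1/8)$ and vanishes outside $B(0;1/4)$.

Let $x_1^\circ,\dots,x_J^\circ$, with $J=R^{1-d}$, be the points of $\{0\}\times(R\mathbb Z/\mathbb Z)^{d-1}$. The cells $Q_j=x_j^\circ+(-R/2,R/2)^d$ are disjoint. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[-1,1]^{d+2}$, and put

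$$
\eta_\theta(y)=\tfrac12+\zeta(y_1)+\gamma R^\beta\sum_{j=1}^J(\chi q_{\theta_j})\Big(\frac{y-x_j^\circ}R\Big).
$$

For a small constant $\gamma\in(0,1]$, we have $\eta_\theta\in[1/4,3/4]$ everywhere and $\partial_1\eta_\theta\ge1/2$ on the slab $|y_1|\le1/16$. Outside the slab, $\eta_\theta=1/2+\zeta(y_1)$. Thus (1) holds with a bounded constant. By scaling and the separation of the bumps, $\|\eta_\theta\|_{C^\beta}$ is also bounded. Hence all these distributions belong to $\mathcal P$ when $L\ge L_0$.

Let $\delta=\varepsilon\delta_n(R)$ for a small constant $\varepsilon$. Define

$$Z_j=\{x\in B(x_j^\circ;R/8):|x_1|\le\gamma R^\beta/16\},$$

$$\ell_j(\hat g)=\delta\operatorname{vol}\{x\in Z_j:|\eta_\theta(x)-1/2|\in[\delta,2\delta],\ \hat g(x)\ne g_*(x)\}.$$

With expectations taken over the prior, the sample and the seed, we have $\sup_{\mathcal P}\mathcal E_\eta(\hat g)\ge\sum_j\mathbb E\ell_j(\hat g)$.

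**Lemma 2.** *We always have $0\le\ell_j\le4\delta^2/J$. There are $\varepsilon,c_0>0$, depending only on $\beta$ and $d$, such that $\mathbb E\ell_j(\hat g)\ge c_0\delta^2/J$ if either $\hat g\in\mathcal G_n(R^{-\beta})$ or $R\le R_n$.*

*Proof.* The upper bound follows from $\partial_1\eta_\theta\ge1/2$.

For the lower bound, take $\varepsilon$ so small that $\delta\le\gamma R^\beta/16$. Fix $x\in Z_j$ and the parameters of the other cells. Write $w=(x-x_j^\circ)/R$ and $\theta_j=(a,b,c)$. Then

$$\eta_\theta(x)-1/2=x_1+\gamma R^\beta(a+b^\top w+c|w|^2).$$

For $|b|\le1/2$ and $|c|\le1/2$, the values of $a$ that place this quantity in $[\delta,2\delta]$ form an interval of length $\delta/(\gamma R^\beta)$ inside $[-1/2,1/2]$. The resulting set of $\theta_j$ has prior probability $\gtrsim\delta R^{-\beta}$.

Translate this set by the coefficients of the polynomial $\frac14|\cdot-w|^2-3\delta/(\gamma R^\beta)$. The translate stays in $[-1,1]^{d+2}$. If $u$ and $v$ are the label probabilities before and after translation, then

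$$
u(y)-v(y)=\chi\Big(\frac{y-x_j^\circ}R\Big)\big(3\delta-\kappa|y-x|^2\big),\qquad\kappa=\tfrac14\gamma R^{\beta-2}.
$$

In particular, $v(x)-1/2\in[-2\delta,-\delta]$ and $\|u-v\|_\infty\le\gamma R^\beta/4$. The segment from $v$ to $u$ stays in our family.

Suppose that $\hat g\in\mathcal G_n(R^{-\beta})$. The last term of (5) is then at most $1/4$. Also $n\delta^2(\delta/\kappa)^{d/2}=\varepsilon^{2+d/2}(4/\gamma)^{d/2}$. So $p_u(x)+p_v(x)\ge1/2$ when $\varepsilon$ is small.

Suppose instead that $R\le R_n$. The same conclusion follows from (3) with $\tau=1/4$, since $2\sqrt n\,\|u-v\|_{L^2}\le\frac\gamma2(nR^{2\beta+d})^{1/2}\le1/2$.

Now integrate over the parameters and over $Z_j$, whose volume is $\gtrsim R^{\beta+d-1}$. This gives $\mathbb E\ell_j\gtrsim\delta\cdot\delta R^{-\beta}\cdot R^{\beta+d-1}=\delta^2/J$. $\square$

### C.2 Lemmas for the upper bound

**Lemma 3.** *Assume (1). If $\|\hat\eta(x)-\eta(x)\|_4\le\delta$ for all $x$ in a set, that set contributes $O(\delta^2)$ to the excess risk of $\mathbb 1(\hat\eta\ge1/2)$.*

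*Proof.* If $|\eta(x)-1/2|=t$, Markov's inequality bounds the regret by $2t\min\{1,(\delta/t)^4\}$. Split into $t\le\delta$ and $2^j\delta<t\le2^{j+1}\delta$ for $j\ge0$. By (1), the total is $\lesssim\delta^2(1+\sum_{j\ge0}4^{-j})$. $\square$

**Lemma 4.** *For $(\eta,\mu)\in\mathcal P$, there are uniformly bounded coefficients $b_1(x),\dots,b_V(x)$ with the following property. For each fixed $p\ge2$, all $1\le k\le n/2$, and $t=(k/n)^{2/d}$,*

$$
\Big\|\hat\eta_k(x)-\eta(x)-\sum_{j=1}^Vb_j(x)t^j\Big\|_p\lesssim t^{\beta/2}+k^{-1/2}.
$$

*Proof.* Let $M(r)=\int_{B(x;r)}\mu$ and $\bar\eta(r)=M(r)^{-1}\int_{B(x;r)}\eta\mu$. As in Theorem 1 of Okuno and Shimodaira (2020), we integrate Taylor expansions over the ball. The odd terms vanish, so for small $r$,

$$M(r)=r^d\{P(r^2)+O(r^\beta)\},\qquad\bar\eta(r)=\tilde P(r^2)/P(r^2)+O(r^\beta).$$

Here $P$ and $\tilde P$ are polynomials of degree at most $V$ with bounded coefficients. Moreover, $P(0)\gtrsim1$ and $\tilde P(0)/P(0)=\eta(x)$.

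The map $z\mapsto zP(z)^{2/d}$ has a smooth inverse $\Psi$ near zero, with uniformly bounded derivatives. Hence $r^2=\Psi(M(r)^{2/d})+O(r^{\beta+2})$. Substitute this and expand to order $V$. Since $V+1\ge\beta/2$, we get

$$
\bar\eta(r)=\eta(x)+\sum_{j=1}^Vb_j(x)M(r)^{2j/d}+O\big(M(r)^{\beta/d}\big). \tag{13}
$$

All terms are bounded, so (13) extends to every $r$ with a larger constant.

Now let $r=|X_{(k+1)}-x|$. Given $r$, the first $k$ neighbours, taken in random order, are independent draws from the distribution conditioned on $B(x;r)$. Thus $\|\hat\eta_k-\bar\eta(r)\|_p\lesssim k^{-1/2}$.

The variable $M(r)$ is the $(k+1)$-th order statistic of $n$ uniform variables. Therefore $W=nM(r)/k$ satisfies $\|W-1\|_{p'}\lesssim k^{-1/2}$ for every fixed $p'$. For fixed $s>0$, we have $|W^s-1|\lesssim|W-1|(1+W^s)$, and so $\|W^s-1\|_p\lesssim k^{-1/2}$. Inserting $M(r)=Wk/n$ into (13) proves the lemma. $\square$

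### C.3 Main body of the proof

Let $R_*=\max\{(1+\Lambda)^{-1/\beta},R_n\}$. The claimed rate is $\delta_n(R_*)^2$.

**Lower bound.** Take $m=\lceil8/R_*\rceil$, so that $R_*/9\le R\le R_*$. Then either $\Lambda\le R^{-\beta}$ or $R\le R_n$. Summing Lemma 2 over the cells gives the bound.

**Upper bound.** For $\Lambda<1$, use $k$-NN with $k=\lceil n^{4/(4+d)}\rceil$, and apply Lemmas 3 and 4.

For $\Lambda\ge1$, use (9) with $R=R_*$ and $\delta=\delta_n(R)$. For large $n$ we have $k_V\le n/2$. Since $k_{v+1}\ge2k_v$, the formula for $z_v$ gives

$$0<z_0\lesssim1,\qquad|z_v|\lesssim h^2/R^2\quad(v\ge1).$$

Lagrange interpolation gives $\sum_vz_v=1$ and $\sum_vz_vt_v^j=0$ for $1\le j\le V$. By Lemma 4 and (8),

$$
\|\hat\eta^{[R]}(x)-\eta(x)\|_p\lesssim h^\beta+h^2R^{\beta-2}+k_0^{-1/2}\lesssim\delta. \tag{14}
$$

The weight of $Y_{(i)}$ is $w_i=\sum_{v:k_v\ge i}z_v/k_v$. Since $z_0>0$,

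$$\sum_i(w_i)_-\le\sum_{v\ge1}|z_v|\le C_2\delta R^{-\beta}\le2C_2\delta\Lambda$$

for a constant $C_2$. Let $U$ be uniform on $[-C_2\delta,C_2\delta]$, and set $\hat g=\mathbb 1(\hat\eta^{[R]}+U\ge1/2)$.

Given the sample, raising $Y_{(i)}$ lowers the prediction only if $U$ lies in an interval of length $(w_i)_-$. Therefore $N_\eta(\hat g,x)\le\Lambda$. By (14) and Lemma 3, $\mathcal E_\eta(\hat g)\lesssim\delta^2$. $\square$

## D Proof of Theorem 3

### D.1 Lower bound

Use the prior of Supplement C.1 with $m=\lceil C_3H^{1/(d-1)}\rceil$, where $C_3\ge8$ will be a large constant. Then $J\ge C_3H$, and $R\ge R_n$ for large $n$. Choose $c_*$, depending on $C_3$, so that $K\le\frac n2\operatorname{vol}B(0;R/8)$.

Let $E_j$ be the event that $B(x_j^\circ;R/8)$ contains at least $K$ features. Since $nR^d\to\infty$, we have $\mathbb P(E_j^c)=o(1)$ uniformly. On $E_j$, the $K$ nearest neighbours of every $x\in Z_j$ lie in $B(x_j^\circ;3R/8)\subset Q_j$.

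Let $\Xi_j$ consist of $\theta_j$ and the labels in $Q_j$. Given $(\mathbf X,U)$, the variables $\Xi_j$ are independent. The conditional mutual informations $I_j=I(S;\Xi_j\mid\mathbf X,U)$ therefore satisfy

$$\sum_jI_j\le I(S;\Xi_1,\dots,\Xi_J\mid\mathbf X,U)\le H\log2.$$

Draw $S'$ from the conditional law of $S$ given $(\mathbf X,U)$ under the prior, using a fresh seed. This draw does not use the labels, so $\hat g_{S'}$ is a monotone classifier. Lemma 2 gives $\sum_j\mathbb E\ell_j(\hat g_{S'})\ge c_0\delta^2$.

On $E_j$, locality makes $\ell_j(\hat g_s)$ a function of $(\mathbf X,U,\Xi_j,s)$. By Pinsker's and Jensen's inequalities,

$$
|\mathbb E\ell_j(\hat g_S)-\mathbb E\ell_j(\hat g_{S'})|\le\frac{4\delta^2}J\Big\{\sqrt{I_j/2}+\mathbb P(E_j^c)\Big\}.
$$

The sum over $j$ is at most $4\delta^2\{\sqrt{H/J}+o(1)\}$. This is at most $c_0\delta^2/2$ when $C_3$ and $n$ are large. Hence $\sup_{\mathcal P}\mathcal E_\eta(\hat g_S)\gtrsim\delta_n(R)^2$, which is the claimed rate.

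### D.2 Upper bound

If $H$ is below any fixed constant, unweighted $k$-NN suffices. We may therefore assume that $H$ is large.

**Dictionary.** Let $\mathcal H$ be the set of functions $f$ with $\|f\|_{C^\beta}\le L$ and $\operatorname{vol}\{|f-1/2|\le t\}\le L^2t$ for all $t>0$. It contains every $\eta$ from $\mathcal P$.

Call a dyadic cube of side $2^{-j}$ *active* for $f$ if $|f-1/2|\le2^{-j}$ somewhere in it. The parent of an active cube is active. Since $|f-1/2|\lesssim2^{-j}$ throughout an active cube, there are $O(2^{j(d-1)})$ active cubes at level $j$.

For $R=2^{-j_0}$, the *code* of $f$ lists its active cubes at levels $j\le j_0$. At the centre of each, it records every derivative of order $i<\beta$, rounded to a multiple of $2^{-j(\beta-i)}$. By Taylor's theorem, a parent's record leaves only boundedly many possibilities for its active children and their records. Since $d\ge2$, the number of codes is at most $2^{C_4R^{1-d}}$ for a constant $C_4$.

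Take the smallest dyadic $R$ with $C_4R^{1-d}\le H$. Then $R\asymp H^{-1/(d-1)}$. Choose one representative in $\mathcal H$ for each code. If $f$ represents the code of $\tilde f$, Taylor's theorem gives

$$
|f-\tilde f|\lesssim R^\beta\quad\text{on }\{|\tilde f-1/2|\le R\}. \tag{15}
$$

**Candidates.** Let $\delta=\delta_n(R)$, let $h$ be as in (8), and put $k=\lceil nh^d\rceil$. For each representative $f$, define

$$
\hat\eta^f(x)=f(x)+\frac1k\sum_{i\le k}\{Y_{(i)}-f(X_{(i)})\},\qquad\hat g_f=\mathbb 1(\hat\eta^f\ge1/2).
$$

These classifiers are monotone and $k$-local. The condition on $\nu$ gives $R/R_n\gtrsim n^{\nu'}$ for some $\nu'>0$. Since $h\le R_n$, we have $k\le K$ for large $n$.

**Selection.** Compute the pilot estimator $\hat\eta^{[R_n]}$ on a grid of spacing $1/n$. Let $E$ be the event that its error is at most $R^\beta$ at every grid point. By (14) with a large $p$, Markov's inequality and a union bound, $\mathbb P(E^c)\lesssim n^{-4}$.

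From a countable uniformly dense subset of $\mathcal H$, choose $\tilde f$ whose maximal distance to the pilot on the grid is within $R^\beta$ of the infimum. Select the representative $f$ of its code.

On $E$ we have $\|\tilde f-\eta\|_\infty\le3R^\beta+O(1/n)\lesssim R^\beta$. Because $R$ is small, (15) shows that $\phi=\eta-f$ satisfies $|\phi|\lesssim R^\beta$ on $\{|\eta-1/2|\le R/2\}$.

**Risk.** For any selected $f$,

$$
\hat\eta^f(x)-\eta(x)=\xi+\frac1k\sum_{i\le k}\{\phi(X_{(i)})-\phi(x)\},\qquad\xi=\frac1k\sum_{i\le k}\{Y_{(i)}-\eta(X_{(i)})\}. \tag{16}
$$

Put $r=|X_{(k+1)}-x|$ and $\bar X=k^{-1}\sum_{i\le k}(X_{(i)}-x)$. Since $\mu$ is Lipschitz and balls are symmetric, $|\mathbb E(\bar X\mid r)|\lesssim r^2$. Conditioning as in Lemma 4 gives, for each fixed $p$,

$$\|\xi\|_p\lesssim\delta,\qquad\|r\|_p\lesssim h,\qquad\|\,|\bar X|\,\|_p\lesssim h^2+\delta.$$

None of these three variables depends on $f$, so no sample splitting is needed.

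First suppose that $|\eta(x)-1/2|\le R/4$. On $E$, we have $|\phi|\lesssim R^\beta$ on a ball about $x$ of radius comparable to $R$. The same bound holds there for the Taylor polynomial of $\phi$ at $x$. By equivalence of norms on polynomials, the derivatives of $\phi$ at $x$ of order $i<\beta$ are $O(R^{\beta-i})$. Thus (16) gives

$$|\hat\eta^f(x)-\eta(x)|\lesssim|\xi|+R^{\beta-1}|\bar X|+R^{\beta-2}r^2+r^\beta+\mathbb 1(E^c).$$

By (8), the $L^4$ norm of the right-hand side is $O(\delta)$. By Lemma 3, these queries contribute $O(\delta^2)$.

Now suppose that $|\eta(x)-1/2|>R/4$. Using only $\|\phi\|_{C^\beta}\le2L$ in (16), the error has $L^p$ norm $\lesssim h^2+\delta\le2h^2$. With $p=2\beta$, Markov's inequality gives

$$p_\eta(x)\lesssim(h^2/R)^{2\beta}\le R_n^{2\beta}\le\delta^2.$$

The total excess risk is therefore $O(\delta_n(R)^2)$. $\square$

## E Proof of Theorem 4

### E.1 (a) implies (b)

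Suppose that $u$, $v$ and $x$ violate (b). Then $u(y)-v(y)\le-\kappa|y-x|^2$ on some ball $B(x;r_0)$, with $\kappa>0$.

Put $\delta=\varepsilon\delta_n$, $u_n=u+\delta$ and $v_n=v-\delta$. Let $\tilde v_n$ equal $v_n$ on the ball and $u_n$ elsewhere. Corollary 1 with $\Lambda=0$ gives $p_{u_n}(x)+p_{\tilde v_n}(x)\ge3/4$ for a small fixed $\varepsilon\in(0,1)$.

Since $K_n=o(n)$, the $K_n$ nearest neighbours of $x$ lie in the ball with probability tending to one. Hence $p_{\tilde v_n}(x)-p_{v_n}(x)\to0$. For large $n$, one of $u_n,v_n\in\mathcal F_n$ therefore has regret at least $\varepsilon\delta_n/2$ at $x$. This contradicts (a).

### E.2 (b) implies (c)

Write $z=(x,p)$. The set

$$\mathcal J=\{(x,\nabla\eta(x),\nabla^2\eta(x)):\eta\in\mathcal F,\ \eta(x)=1/2\}$$

is compact. If it is empty, take $F=\lambda_{\max}(A)$.

Otherwise, let $\omega_0(r)$ be the maximum of $\{-\lambda_{\max}(A-A')\}_+$ over $(z,A),(z',A')\in\mathcal J$ with $|z-z'|\le r$. Condition (b) says that $\omega_0(0)=0$, and compactness gives $\omega_0(r)\to0$ as $r\to0$. Choose a continuous $\omega\ge\omega_0$ with $\omega(0)=0$, and define

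$$F(z,A)=\min_{(z',A')\in\mathcal J}\{\lambda_{\max}(A-A')+\omega(|z-z'|)\}.$$

This function satisfies Definition 4. At a point of $\mathcal J$, every term in the minimum is non-negative, and the term from that point itself is zero. Hence $F=0$ on $\mathcal J$.

### E.3 (c) implies (a)

Let $\varphi_\eta(x)=F(x,\nabla\eta(x),\nabla^2\eta(x))$. Let $M$ bound $|\nabla\eta|$, $\|\nabla^2\eta\|_{\mathrm{op}}$ and $|\varphi_\eta|$ over $\mathcal F$. By (c) and compactness,

$$
\varphi_\eta(x)\to0\quad\text{uniformly as }|\eta(x)-1/2|\to0. \tag{17}
$$

The compact set

$$\Gamma_x=\{(p,A):|p|\le M,\ \|A\|_{\mathrm{op}}\le2M,\ F(x,p,A)=0\}$$

contains $(\nabla\eta(x),\ \nabla^2\eta(x)-\varphi_\eta(x)I)$ for every $\eta\in\mathcal F$. Write $Q_{p,A}(y)=p^\top y+\frac12y^\top Ay$, and put $\delta=\delta_n$ and $h=\delta^{1/2}$. Then $nh^d=\delta^{-2}$.

**Boxes.** Fix $\varepsilon\in(0,1)$. Choose $s\in(0,1]$ with $(1+16M)ds^2\le\varepsilon/2$, and let $\ell\ge1$ be a constant to be specified. Take an $(s/\ell)$-net of the unit sphere with at most $(3\ell/s)^d$ points. Extend each net point $e_1$ to an orthonormal basis $e_1,\dots,e_d$. For each such basis and each $\sigma\in\{\pm1\}^d$, form the box

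$$W=\Big\{\sum_j\sigma_jy_je_j:\ \ell/2\le y_1\le\ell,\ \ s/2\le y_j\le s\ \ (j\ge2)\Big\}.$$

Let $\mathcal W$ be the family of these boxes. Its size is bounded by a polynomial in $\ell$, and each box has volume $2^{-d}\ell s^{d-1}$.

**Lemma 5.** *For all large $n$, every $x$, and all $(p_*,A_*),(p,A)\in\Gamma_x$, some $W\in\mathcal W$ satisfies $Q_{p_*,A_*}-Q_{p,A}\le\varepsilon\delta/4$ on $hW$.*

*Proof.* For any of the bases, we can choose the signs so that $(p_*-p)^\top y\le-\frac s2|p_*-p|$ on $W$. By uniform continuity, there is $r_1>0$ such that $|p_*-p|\le r_1$ implies $|F(x,p_*,A)|\le s^2/\ell^2$.

If $|p_*-p|>r_1$, the difference of the quadratics on $hW$ is at most $-sr_1h/2+O(h^2)$. This is negative for large $n$.

Otherwise, let $\lambda$ be the smallest eigenvalue of $A_*-A$, with unit eigenvector $e$. Ellipticity gives

$$0=F(x,p_*,A_*)\ge F(x,p_*,A)+\lambda,$$

so $\lambda\le s^2/\ell^2$. Choose the net point $e_1$ within $s/\ell$ of $e$. Every $y\in W$ has $|y|^2\le d\ell^2$, and its component orthogonal to $e$ has norm at most $2s\sqrt d$. Hence

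$$y^\top(A_*-A)y\le ds^2+4M\cdot4ds^2\le\varepsilon/2.$$

The linear term is non-positive and $h^2=\delta$, which proves the lemma. $\square$

**Classifier.** Let $T_W(p,A)$ be the average of $Y_i-1/2-Q_{p,A}(X_i-x)$ over the features $X_i\in x+hW$. Define

$$
\hat g(x)=\mathbb 1\Big\{\max_{(p,A)\in\Gamma_x}\ \min_{W\in\mathcal W}T_W(p,A)\ge0\Big\}.
$$

We override this by the output $0$ in either of two cases:

- some box contains fewer than $k=2^{-d-1}\mu_{\min}\ell s^{d-1}\delta^{-2}$ features;
- the ball $B(x;h\ell\sqrt d)$ contains more than $K_n=\lceil\sqrt n/\delta\rceil$ features.

The override depends only on $x$ and $\mathbf X$, so $\hat g$ is monotone and $K_n$-local. Note that $\delta^{-2}\ll K_n\ll n$. By Chernoff's bound, the override has probability at most $\exp(-c_\varepsilon\delta^{-2})$ for large $n$, with $c_\varepsilon>0$.

**Error probability.** Let the true label probability be $\eta+t$, with $\eta\in\mathcal F$ and $|t|\le\delta$. Put

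$$m_x=\eta(x)+t-1/2,\qquad p_*=\nabla\eta(x),\qquad A_*=\nabla^2\eta(x)-\varphi_\eta(x)I.$$

The Hessians of the members of $\mathcal F$ are equicontinuous. So, for $y$ in any box $x+hW$,

$$|\eta(y)+t-1/2-m_x-Q_{p_*,A_*}(y-x)|\le\{|\varphi_\eta(x)|+o(1)\}\,d\ell^2\delta.$$

Suppose that $|m_x|\ge\varepsilon\delta$. For large $n$, the right-hand side is at most $|m_x|/4$, uniformly. Indeed, if $|m_x|\le\sqrt\delta$ this follows from (17), and otherwise it follows from $\delta=o(|m_x|)$.

Assume that there is no override, and that the average label noise in every box has absolute value less than $|m_x|/2$.

- If $m_x>0$, then $T_W(p_*,A_*)>0$ for all $W$, so $\hat g(x)=1$.
- If $m_x<0$, Lemma 5 provides for every $(p,A)\in\Gamma_x$ a box with $T_W(p,A)<m_x+\varepsilon\delta/4+3|m_x|/4\le0$. So $\hat g(x)=0$.

The prediction is correct in both cases. Hoeffding's inequality now gives

$$p_{\eta+t}(x)\le2|\mathcal W|\exp(-km_x^2/2)+\exp(-c_\varepsilon\delta^{-2}).$$

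The quantity $k\delta^2$ is linear in $\ell$, whereas $|\mathcal W|$ is polynomially bounded. We can therefore fix $\ell$, independently of $n$, so that the first term is at most $\varepsilon\exp(-m_x^2/\delta^2)$ whenever $|m_x|\ge\varepsilon\delta$.

Queries with $|m_x|<\varepsilon\delta$ have regret below $2\varepsilon\delta$. Hence the regret is at most $3\varepsilon\delta$ at every query, for all large $n$. Under (1), the dyadic sum used in Lemma 3 bounds the excess risk by an absolute constant times $L\varepsilon\delta^2$, plus $2\exp(-c_\varepsilon\delta^{-2})$.

Letting $\varepsilon=\varepsilon_n$ decrease to zero sufficiently slowly proves (a) and the last assertion of the theorem. $\square$
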